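\documentclass[prl,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Accessible Complexity of Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the states of an Ising mixed $p$-spin glass, with Gaussian couplings and zero field, that can be found using $o(N^2)$ adaptive linear measurements of the couplings and unlimited computation. This covers $o(N)$ sweeps of Glauber dynamics or $o(N)$ iterations of the TAP equations. We prove that, with high probability, any two such states with the same self-overlap are joined by a path along which the energy per spin and the distribution of absolute magnetizations interpolate linearly, up to a vanishing error. The number of accessible valleys of a given extensive depth is therefore bounded, and their complexity is zero. In the Sherrington-Kirkpatrick model every accessible spin configuration is joined to the ground-state energy by a descending path without extensive barriers. At any temperature, every accessible state is joined in the same way to the equilibrium value of the generalized TAP free energy. In general mixed models the descent extends to a threshold energy. The order $N^2$ is optimal for the Sherrington-Kirkpatrick model.
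\end{abstract}

\maketitle

Mean-field spin glasses fall into two broad families. In the Sherrington-Kirkpatrick (SK) model replica symmetry is broken continuously, and relaxation is believed to bring the energy to its equilibrium value. In the Ising $p$-spin model the overlap distribution has a gap, and relaxation is believed to stop at a threshold above equilibrium. The usual explanation of such an arrest is a positive complexity, that is, an exponential number of metastable solutions of the Thouless-Anderson-Palmer (TAP) equations.

Crisanti, Leuzzi, Parisi and Rizzo \cite{CLPR} proposed to trace the difference between the two families to this quantity. They found that the supersymmetric quenched solution of the SK model violates Plefka's criterion above the equilibrium free energy. If the supersymmetric count is the relevant one, the SK model has zero complexity and all its states lie at equilibrium, as numerical solutions of the TAP equations suggested \cite{Plefka}. For the whole landscape this scenario fails. The supersymmetry-breaking count is positive \cite{BM,ABM,DL}, and the model is now known to have local optima with a gap \cite{MSS}, which are enclosed by extensive barriers \cite{Sellke}. It remains to understand whether any such barrier stands in the way of the states that are actually found.

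In this letter we prove that none does, for a large class of methods. The zero-complexity scenario is true for the accessible part of the SK landscape. In the $p$-spin model the accessible configurations also form a single valley, and a threshold takes the place of the ground state.

We consider, on the cube $[-1,1]^N$, the Hamiltonian
\begin{equation}
H(x)=\sum_{p=2}^{\bar p}\frac{c_p}{N^{(p-1)/2}}\langle G^{(p)},x^{\otimes p}\rangle=\langle G,\Psi(x)\rangle,\qquad \xi(q)=\sum_{p=2}^{\bar p} c_p^2q^p ,
\end{equation}
where the vector $G\in\R^n$ of all couplings is standard Gaussian and $\xi\neq0$. The SK model is $\xi(q)=q^2/2$. A \emph{probe} is a measurement $\langle G,a\rangle$, with $a\in\R^n$ arbitrary. An \emph{algorithm} is a measurable randomized procedure that chooses its probes adaptively and then outputs points of the cube. We ask for neither continuity nor efficiency. A Glauber or Metropolis update, at any temperature, costs one probe. A gradient step or a TAP iteration costs $N$ probes.

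Let $\nu_x=N^{-1}\sum_i\delta_{|x_i|}$, $q(\nu)=\int a^2d\nu(a)$ and $q(x)=q(\nu_x)$. The \emph{type} of $x$ is $T(x)=(H(x)/N,\nu_x)$. The distance between the types $(e,\nu)$ and $(e',\nu')$ is $|e-e'|+W_1(\nu,\nu')$, with $W_1$ the Wasserstein distance. In the four statements below, $N$ is larger than a constant that does not depend on the algorithm.

\begin{theorem}\label{main}
For every $\xi$ and $\eps>0$ there is $\alpha>0$ with the following property. Let $x,x'$ be the outputs of an algorithm with at most $\alpha N^2$ probes. With probability at least $1-e^{-\alpha N}$, if $|q(x)-q(x')|\le\alpha$, there is a continuous path $\gamma$ in the cube from $x$ to $x'$ such that
\begin{equation}
\mathrm{dist}\big(T(\gamma(\lambda)),\,(1-\lambda)T(x)+\lambda T(x')\big)<\eps\qquad(0\le\lambda\le1).
\end{equation}
If $x,x'\in\{\pm1\}^N$, the path can be replaced by a sequence of single spin flips, with $\lambda$ nondecreasing along it.
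\end{theorem}

The two points may come from two unrelated algorithms, since these can be run one after the other. The TAP free energy is a continuous function of the type, so the next statement applies to it at every temperature.

\begin{corollary}\label{zero}
Let $f$ be a continuous function of the type and $\eps>0$. There are $\alpha>0$ and $K<\infty$ with the following property. Run any prescribed list of $e^{\alpha N}$ algorithms, each with one output and at most $\alpha N^2$ probes. With probability at least $1-e^{-\alpha N}$ the outputs can be sorted into $K$ classes, in such a way that two outputs of the same class are joined by a path on which $f$ varies by at most $\eps$.
\end{corollary}

For the SK model we can say where the valleys lead. Given $\beta>0$ and a distribution function $\zeta$ on $[0,1]$, let $\Phi_\zeta$ solve the Parisi equation $\partial_t\Phi=-\frac{\beta^2}{2}[\partial_y^2\Phi+\zeta(t)(\partial_y\Phi)^2]$ with $\Phi(1,y)=\log2\cosh y$. Put $\Lambda_\zeta(t,a)=\inf_y[\Phi_\zeta(t,y)-ay]$ and
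\begin{equation}\label{fz}
f_\zeta(e,\nu)=e-\frac1\beta\int\Lambda_\zeta(q(\nu),a)\,d\nu(a)+\frac\beta2\int_{q(\nu)}^1t\zeta(t)\,dt .
\end{equation}
We write $f_\zeta(x)$ for $f_\zeta(T(x))$. The choice $\zeta\equiv1$ gives the classical TAP free energy per spin. The function $f_{\rm gen}=\sup_\zeta f_\zeta$ is the generalized TAP free energy of Chen, Panchenko and Subag \cite{CPS}. By the Parisi formula $f_{\rm gen}(0)$ is the equilibrium free energy $f_{\rm eq}$. By Theorem 1 and Eq.~(2.16) of \cite{CPS}, $f_{\rm gen}\ge f_{\rm eq}-o(1)$ on the whole cube with high probability. We call a path \emph{$\eps$-descending} for a function if the function never exceeds one of its earlier values by more than $\eps$.

\begin{theorem}\label{SK}
In the SK model, for every $\beta,\eps>0$ there is $\alpha>0$ such that the output $x$ of any algorithm with at most $\alpha N^2$ probes has the following properties, with probability at least $1-e^{-\alpha N}$.

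(a) If $x\in\{\pm1\}^N$, a sequence of single spin flips, $\eps$-descending for $H/N$, leads from $x$ to a configuration whose energy per spin is within $\eps$ of the ground-state value.

(b) A continuous path leads from $x$ to the origin and is $\eps$-descending for all the $f_\zeta$ at once, hence also for $f_{\rm gen}$.
\end{theorem}

Thus an accessible state that is separated by an extensive barrier from all lower values of $f_{\rm gen}$ must be at $f_{\rm eq}$. For the classical TAP functional, no accessible solution is separated from the origin by an extensive barrier.

For a general $\xi$, define $e_{\rm th}$ as the infimum of the $e$ for which some sequence of algorithms with $o(N^2)$ probes finds a spin configuration with $H\le eN$, with probability tending to one. We shall not need its value.

\begin{theorem}\label{th}
For every $\xi$ and $\eps>0$ there is $\alpha>0$ such that any spin configuration $\sigma$ output with at most $\alpha N^2$ probes has the following properties, with probability at least $1-e^{-\alpha N}$. Its energy per spin is at least $e_{\rm th}-\eps$, and a sequence of single spin flips, $\eps$-descending for $H/N$, leads from $\sigma$ to an energy per spin at most $e_{\rm th}+\eps$.
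\end{theorem}

The closest earlier work is by Huang and Sellke \cite{HSstable}. Addressing a conjecture of \cite{BAKZ,MSS}, they proved that low-degree algorithms do not find gapped SK optima, and that spherical Langevin dynamics does not find strictly stable optima in bounded time. These results exclude a local gap. They leave open whether a marginal state that has been found is enclosed by a barrier at a larger distance, and where its flat directions lead. Our theorems answer both questions, for a class of algorithms that neither contains nor is contained in the low-degree class. For the binary perceptron, a specific algorithm is known to reach a connected cluster of large diameter \cite{ALS}.

The proof runs the algorithm backwards. We interrupt it at a time $t$, take the conditional mean of its output, and complete this point by a second procedure that aims at the same final type. The second procedure is continuous, so its output traces a path as $t$ decreases to zero. It is a version of the incremental algorithms of \cite{Subag,Montanari,AMS}, whose description by a martingale control problem is due to \cite{AMS}. The conditional mean of the output is central to the analysis of Lipschitz algorithms in \cite{HSlip,HSS}.

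We first fix notation. Write $H_A(x)=\langle A,\Psi(x)\rangle$ for $A\in\R^n$, and let $J(x)$ be the $n\times N$ Jacobian of $\Psi$. The symbol $|\cdot|$ denotes the Euclidean or Hilbert-Schmidt norm and $\|\cdot\|$ the operator norm. Let $A[v]$ be the list of the contractions of $v\in\R^N$ with each slot of each tensor $A^{(p)}$. Let $\|A\|_*$ be $N^{-1/2}$ times the sum of the injective norms of these tensors. Constants $C$ depend only on $\xi$. For $x,x'$ in the cube and orthonormal $o_j$, differentiation and Cauchy-Schwarz give
\begin{gather}
J(x)^TJ(x)=\xi'(q(x))I+\xi''(q(x))xx^T/N,\qquad |J(x)-J(x')|\le C|x-x'|,\label{JJ}\\
|\nabla^2H_A(x)v|\le \frac{C|A[v]|}{\sqrt N},\quad |(J(x)-J(x'))^TA|\le \frac{C|A[x-x']|}{\sqrt N},\quad \sum_j|A[o_j]|^2\le\bar p|A|^2,\label{contr}\\
|H_A|/N+|\nabla H_A|/\sqrt N+\|\nabla^2H_A\|\le C\|A\|_*,\qquad \|A\|_*\le C|A|/\sqrt N.\label{star}
\end{gather}
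The standard bound $\E\|G\|_*\le C$ and Gaussian concentration give an $L_0$ with $\E e^{N\|G\|_*}\le e^{(L_0-1)N}$. On the event $\|G\|_*\le L_0$, all types lie in a fixed compact set and $\mathrm{dist}(T(x),T(x'))\le C|x-x'|/\sqrt N$.

We now introduce the one-spin problem that governs the completion. Fix an integer $k\ge2$. A \emph{task} $\pi=(\omega,r,\nu)$ consists of a law $\omega$ of a pair $(m,s)\in S=[-1,1]\times[0,\sqrt{\xi'(1)+\xi''(1)}]$, a number $r\in[-R,R]$, and a law $\nu$ on $[0,1]$. Here $R$ is a large constant depending on $\xi$. One should think of $m$ as the present magnetization of a spin, $s^2$ as the variance of the unknown part of its local field, and $r$ as the energy still to be collected. With the $W_1$ metrics, the tasks form a compact metric space. Put
\[
q_0=\int m^2d\omega,\qquad \delta=[\xi'(q(\nu))-\xi'(q_0)]_+/k .
\]
A \emph{chain} from $\omega$ consists of:
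\begin{itemize}
\item a filtration $\G_0\subset\dots\subset\G_k$ and a martingale $m_l\in[-1,1]$;
\item a $\G_0$-measurable $s$ such that $(m_0,s)$ has law $\omega$;
\item $\G_{l+1}$-measurable variables $z_l$, $0\le l<k$, which given $\G_l$ are centered Gaussian, of variance $s^2$ for $l=0$ and of variance one otherwise.
\end{itemize}
Let $q_l=\E m_l^2$, let $\nu_l$ be the law of $|m_l|$, and set $e_0=0$ and $e_l=\E[m_l(z_0+\sqrt\delta\sum_{1\le j<l}z_j)]$. The \emph{defect} of the chain for $\pi$ is the largest of the numbers
\begin{equation}\label{defect}
W_1(\nu_k,\nu),\qquad |e_k-r|-\sqrt{\xi'(1)/k},\qquad \xi'(q_0)+l\delta-\xi'(q_l)\quad(1\le l<k).
\end{equation}
Let $d(\pi)\ge0$ be the infimum of the defects. Choosing at random among several chains, with the choice included in $\G_0$, gives a chain. Its defect is at most the largest of their defects.

A \emph{strategy} is a Lipschitz function $F(m,s;z_0,g_0;\dots;z_{k-1},g_{k-1})\in[-1,1]$ whose mean is $m$ for every $(m,s)\in S$. The mean is over independent $z_l$, distributed as above, and independent standard Gaussian seeds $g_l\in\R^2$. Let $F_l$ be the mean of $F$ over the variables with index at least $l$. Then $m_l=F_l$ is a chain from any $\omega$.

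\begin{lemma}\label{select}
Every chain has a realization that is an $L^2$ limit of chains of strategies. The function $d$ is continuous, and its infimum is attained. For each $\eta>0$ there are strategies $F^\pi$, jointly Lipschitz in $\pi$ and in their arguments, with defect at most $d(\pi)+\eta$ for every $\pi$.
\end{lemma}

\emph{Proof.} Sample $m_{l+1}$ from its conditional law, given $s$, $m_0,\dots,m_l$ and $z_0,\dots,z_l$, using the first coordinate of $g_l$. This realizes the chain by a measurable $F$. Approximate $F$ in $L^2$ by a Lipschitz $F'$ with $\sup|F'|<1$, and let $\bar F(m,s)$ be the mean of $F'$. Then
\[
F''=F'+\frac{(m-\bar F)_+}{1-\bar F}(1-F')-\frac{(\bar F-m)_+}{1+\bar F}(1+F')
\]
is a strategy, and $\E|F''-F'|=\E|m-\bar F|\le\E|F-F'|$. This proves the first claim. The defect of a fixed strategy is continuous in $\pi$, so $d$ is upper semicontinuous. The laws of chains are tight, the conditions that define a chain survive weak limits, and so do the quantities (\ref{defect}). Hence $d$ is lower semicontinuous and the infimum is attained.

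For the last claim we argue as in Michael's selection theorem \cite{Michael}. Cover the tasks by finitely many open sets, on the $j$-th of which one strategy $F^{(j)}$ has defect below $d+\eta/2$. Take a subordinate Lipschitz partition of unity, and cut the circle $\R/\mathbb Z$ into consecutive arcs whose lengths are its values at $\pi$. Turn the unused second coordinate of $g_0$ into a uniform point $u$ of the circle, by the Gaussian distribution function. Using $F^{(j)}$ when $u$ is in the $j$-th arc gives defect at most $d(\pi)+\eta/2$. Average this rule over shifts of $u$ in $[0,\rho]$. The result is jointly Lipschitz and has the right mean. It differs from the rule with probability $O(\rho)$, uniformly in $\pi$, so a small $\rho$ suffices. $\square$

We next turn a strategy into a procedure on $N$ spins. Its \emph{data} $(m,A,V)$ are a point $m$ of the cube and the mean $A$ and covariance $0\preceq V\preceq I$ of a Gaussian law for $G$. Given a target type $T=(e,\nu)$, the associated task is
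\[
\omega=\frac1N\sum_i\delta_{(m_i,s_i)},\qquad s_i^2=(J(m)^TVJ(m))_{ii},\qquad r=e-H_A(m)/N,
\]
with the same $\nu$. Start from $(m^0,A_0,V_0)=(m,A,V)$. Put $\delta_0=\infty$, $\delta_l=\delta$ for $l\ge1$, and $\phi_l(b)=\sqrt{b\wedge\delta_l}/(b\vee N^{-1})$. Then $b\phi_l(b)^2\le1$ and $b\phi_l(b)=\sqrt{b\wedge\delta_l}+O(N^{-1/2})$. For $0\le l<k$ define
\begin{gather*}
J_l=J(m^l),\qquad B_l=J_l^TV_lJ_l,\qquad K_l=V_lJ_l\phi_l(B_l),\\
w^l=\phi_l(B_l)J_l^T(G-A_l)+\big(I-B_l\phi_l(B_l)^2\big)^{1/2}\tilde w^l,\\
A_{l+1}=A_l+K_lw^l,\qquad V_{l+1}=V_l-K_lK_l^T,\qquad
m_i^{l+1}=F_{l+1}(m_i,s_i;z_i^0,g_i^0;\dots;z_i^l,g_i^l).
\end{gather*}
Here $z^0=B_0^{1/2}w^0$, $z^l=w^l$ for $l\ge1$, and the $\tilde w^l$ and $g^l$ are independent standard Gaussian vectors. We call $m^k$ the \emph{completion} of the data. It uses $kN$ probes. Given a sequence $\kappa=\kappa_N\to0$, data are \emph{admissible} if $\|A\|_*\le L_0$ and $|A|^2+\tr(I-V)\le9\kappa N^2$.

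\begin{lemma}\label{complete}
Fix $k$, $\eta\in(0,1)$ and $L$. There is $c>0$ such that the following holds for large $N$, uniformly over admissible data and over $L$-Lipschitz strategies with defect at most $2\eta$ for the associated task. If $G$ has law $\mathcal N(A,V)$, then with probability at least $1-e^{-cN}$, for all $j\le l\le k$,
\[
\mathrm{dist}\big(T(m^l),(H_A(m)/N+e_l,\nu_l)\big)\le Ck\sqrt\eta,\qquad \big|\,|m^l-m^j|^2/N-(q_l-q_j)\big|\le\eta .
\]
In particular $\mathrm{dist}(T(m^k),T)\le C(k^{-1/2}+k\sqrt\eta)$.
\end{lemma}

\emph{Proof.} In this proof $O(\cdot)$ may depend on $k$ and $L$. Call a quantity \emph{negligible} if, for each $t>0$, it exceeds $t$ in absolute value with probability at most $e^{-c(t)N}$ for large $N$. The past at step $l$ is generated by the $w^j,g^j$ with $j<l$. By induction and Gaussian conditioning, given the past, $G$ has law $\mathcal N(A_l,V_l)$ and $w^l$ is standard Gaussian. The inputs of spin $i$ therefore have exactly the law prescribed for a chain started at $(m_i,s_i)$. All inputs together are an $O(1)$-Lipschitz function of standard Gaussians. By concentration, the empirical laws of the $|m_i^l|$, and the empirical averages of products of two of the variables $m_i^l,z_i^j$, differ negligibly from their values in the chain. Only the energy remains.

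Condition on the past. The increment $\Delta=m^{l+1}-m^l$ is a centered, $O(1)$-Lipschitz function of $(w^l,g^l)$. By the Poincar\'e inequality its covariance has operator norm $O(1)$. So (\ref{contr}) gives, for any $A'$ determined by the past,
\begin{equation}\label{gen}
\E|A'[\Delta]|^2=O(|A'|^2),\qquad \E|(J_{l+1}-J_l)^TA'|^2=O(|A'|^2/N).
\end{equation}
The matrices $K_l$ and $V_{l+1}$ are determined by the past. Also $\|K_l\|\le1$, so $\tr(I-V_{l+1})=o(N^2)$. Summing (\ref{gen}) over the eigenvectors of $I-V_{l+1}$ shows that $|(I-V_{l+1})^{1/2}(J_{l+1}-J_l)|$ has mean square $o(N)$. This norm is $O(1)$-Lipschitz by (\ref{JJ}), so it is negligible on the scale $\sqrt N$. Therefore, up to matrices whose Hilbert-Schmidt norm is negligible on that scale,
\[
B_{l+1}\simeq J_{l+1}^TJ_{l+1}-J_l^TJ_l+J_l^TV_{l+1}J_l\simeq[\xi'(q_{l+1})-\xi'(q_l)]I+(B_l-\delta_l)_+ .
\]
By induction $B_l\simeq b_lI$ for $1\le l<k$, where the numbers $b_l\ge0$ satisfy
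\begin{equation}\label{bl}
b_l\ge\xi'(q_l)-\xi'(q_0)-(l-1)\delta\ge\delta-2\eta .
\end{equation}

Put $Y_l=H_{A_l}(m^l)$. Given the past, $H(m^l)-Y_l$ is centered Gaussian with variance at most $N\xi(1)$, so it is negligible on the scale $N$. We have
\[
Y_{l+1}-Y_l=[H_{A_l}(m^{l+1})-H_{A_l}(m^l)]+\langle w^l,K_l^T\Psi(m^l)\rangle+\langle w^l,\varrho\rangle+\langle w^l,K_l^TJ_l\Delta\rangle,
\]
where $\varrho=K_l^T(\Psi(m^{l+1})-\Psi(m^l)-J_l\Delta)$. We may assume $|w^j|\le2\sqrt N$ for $j<l$, so that $\|A_l\|_*=O(1)$ and $|A_l|=o(N)$.

The first term equals $\langle\nabla H_{A_l}(m^l),\Delta\rangle+O(|A_l[\Delta]|)$ by (\ref{contr}). It thus has mean $o(N)$, and it is $O(\sqrt N)$-Lipschitz. The second term is centered Gaussian with variance $O(N)$, and so is $\langle w^l,\E\varrho\rangle$. The vector $\varrho$ is $O(1)$-Lipschitz, and the Poincar\'e inequality and (\ref{gen}) give
\[
\E|\varrho-\E\varrho|^2\le O(1)\,\E|K_l^T(J_{l+1}-J_l)|^2=O(1).
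\]
So the first three terms are negligible on the scale $N$.

In the last term $K_l^TJ_l=B_l\phi_l(B_l)$. Up to a negligible error, this term divided by $N$ is $\E[z_0m_1]$ for $l=0$ and $\sqrt{b_l\wedge\delta}\,\E[z_lm_{l+1}]$ for $l\ge1$. By (\ref{bl}) it is within $\sqrt{2\eta}$ of $e_{l+1}-e_l$. Summing over $l$ concludes the proof. $\square$

Let $\Gamma(m,A,V;T)$ be the completion that uses the strategies $F^\pi$ of Lemma \ref{select}. We use the same $\tilde w^l,g^l$ for all data and targets. Suppose that these vectors and $G$ have norm at most $N^{\bar p}$, which fails with probability at most $e^{-N}$. Each of the finitely many operations above is then H\"older continuous with a constant polynomial in $N$. For the matrix functions this follows from
\[
|\phi(B)-\phi(B')|^2=\sum_{i,j}|\phi(b_i)-\phi(b'_j)|^2\langle o_i,o'_j\rangle^2,
\]
where $(b_i,o_i)$ and $(b'_j,o'_j)$ are the eigenpairs of $B$ and $B'$. Hence there is a constant $a_0$ such that, for large $N$,
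\begin{equation}\label{holder}
\text{admissible data and targets within distance }N^{-a_0}\text{ give values of }\Gamma\text{ within distance }1.
\end{equation}

We now come to the main step: the tasks met along the run of an arbitrary algorithm can be solved. Call a type \emph{reachable} if, along some sequence $N\to\infty$, the outputs of algorithms with $o(N^2)$ probes have types converging to it uniformly on events of probability $e^{-o(N)}$. Any events of probability $e^{-o(N)}$ contain, along a subsequence, events of this kind. To see it, intersect with $\|G\|_*\le L_0$, cut the compact set of types into finitely many small cells, keep the most likely one, and use a diagonal argument. The same argument applies to pairs of outputs.

Suppose then that $T(x)\to T=(e,\nu)$ and $T(x')\to T'$ uniformly on events $\mathcal E$ of probability $e^{-o(N)}$. We make two reductions. First, we may apply a uniformly random gauge transformation $x_i\to\pm x_i$ to the couplings before the run, and undo it on the outputs. This preserves types and the existence of paths, and gives
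\begin{equation}\label{sym}
\E e^{\langle v,x\rangle}\le e^{|v|^2/2}\qquad(v\in\R^N),
\end{equation}
and the same for $x'$.

Second, we may take the probes orthonormal, so that the answers are independent standard Gaussians. We write them as the successive unit-time increments of a Brownian motion $W$, filled in by independent bridges. An initial unit of time, with no probe, supplies the randomness of the algorithm. Let $D=o(N^2)$ be the total time and $\F_t$ the filtration of $W$. Let $a_t$ be the probe in progress, equal to zero in the first unit. At every stopping time $t$, given $\F_t$, the vector $G$ is Gaussian with mean and covariance
\[
A_t=\int_0^ta_s\,dW_s,\qquad V_t=I-\int_0^ta_sa_s^T\,ds .
\]

Choose $\kappa\to0$ with $\kappa\ge N^{-1/2}$, $D\le\kappa N^2$ and $\PP(\mathcal E)\ge2e^{-\kappa N}$. Apply Doob's inequality to $e^{N\|A_t\|_*}$ and $e^{|A_t|^2/4}$, and a Gaussian tail bound to $H(x)-H_{A_D}(x)$. After removing an event of probability $o(e^{-\kappa N})$ from $\mathcal E$, we have on $\mathcal E$
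\begin{equation}\label{good}
\|G\|_*\le L_0,\quad\sup_t\|A_t\|_*\le L_0,\quad \sup_t|A_t|^2\le8\kappa N^2,\quad H_{A_D}(x)/N=e+o(1),
\end{equation}
and similarly for $x'$. Write $\pi(m,A,V;T)$ for the associated task.

\begin{lemma}\label{run}
There are laws $\QQ\ll\PP$, concentrated on $\mathcal E$, with relative entropy $o(N)$, and with the following properties. The martingale $M_t=\E_\QQ[x|\F_t]$ is continuous and $|M_0|^2=o(N)$. For each $k$ and any countable family of stopping times $\tau\le D$,
\[
\sup_\tau d\big(\pi(M_\tau,A_\tau,V_\tau;T)\big)\to0\quad\text{in $\QQ$-probability}.
\]
The same holds for $x'$ and $T'$, with the same $\QQ$.
\end{lemma}

\emph{Proof.} We begin by recording the directions in which $A_t$ is large, in the manner of Cuculescu's projections \cite{Cuc}. Let $h=\kappa^{1/16}$, $j_0=\lfloor\kappa^{1/2}N\rfloor$ and $t_0=0$. Let $t_j\ge t_{j-1}$ be the first time at which some unit vector orthogonal to $o_1,\dots,o_{j-1}$ has $|A_t[o_j]|\ge h\sqrt N$, and call that vector $o_j$. Put $t_j=\infty$ if there is no such time up to $D$.

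Next we reveal a weak noisy copy of the outputs, a device taken from \cite{Eldan}. Under $\PP(\cdot|\mathcal E)$, let $y=\kappa^{1/8}(x,x')+\tilde g$, where $\tilde g$ is an independent standard Gaussian vector. Let $\QQ$ be the conditional law given $y$. Averaged over $y$, its relative entropy is $\log(1/\PP(\mathcal E))$ plus a mutual information, so it is at most $(\kappa+\kappa^{1/4})N$.

The conditional mean $M_t$ predicts $x$ at least as well as $\kappa^{-1/8}y$ does. Thus, averaged over $y$,
\[
\E_\QQ|O(x-M_t)|^2\le\kappa^{-1/4}\,\E_\QQ|O|^2
\]
for any stopping time $t$ and any $\F_t$-measurable matrix $O$ that do not depend on $y$. By Markov's inequality we can fix $y$ so that the relative entropy is at most $C\kappa^{1/4}N$ and
\begin{equation}\label{pin}
\E_\QQ\int_0^D|a_t[x-M_t]|^2dt=o(N^2),\qquad \E_\QQ\sum_{j\le j_0:\,t_j\le D}\langle o_j,x-M_{t_j}\rangle^2=o(N),
\end{equation}
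with the same bounds for $x'$. The entropy inequality and (\ref{sym}) give $|M_0|^2\le C\kappa^{1/4}N$. For the rest of the proof, expectations are under $\QQ$.

By Girsanov's theorem $dW=u_t\,dt+d\hat W$, where $\hat W$ is a $\QQ$-Brownian motion and $\mathcal U=\int u_t^2dt$ has mean at most $C\kappa^{1/4}N$. The process $M$ is a ratio of two Brownian martingales, so it is continuous and $dM=\mu_t\,d\hat W$. Since it stays in the cube, $\E(\int|\mu_t|^2dt)^2\le CN^2$. Split $A_t=\hat A_t+U_t$, with $\hat A_t=\int_0^ta_s\,d\hat W_s$. Orthonormality of the probes gives $|U_t|^2\le\mathcal U$. Finally put $v_t=J(M_t)^Ta_t$.

We first control the energy. By optional stopping and (\ref{contr}),
\[
\E\sum_{j:\,t_j\le D}|\hat A_{t_j}[o_j]|^2\le\bar p\,\E|\hat A_D|^2\le\bar pD .
\]
When $\mathcal U\le h^2N/(4\bar p)$, each term of this sum is at least $h^2N/4$. Hence $\QQ(t_{j_0+1}\le D)\le C\kappa^{1/8}$. Let $\Pi_t$ project on the $o_j$ with $j\le j_0$ and $t_j\le t$. Outside the event just estimated, (\ref{contr}), (\ref{star}) and (\ref{good}) give
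\[
|\nabla^2H_{A_t}(M_t)\mu_t|\le Ch|\mu_t|+C|\Pi_t\mu_t| .
\]
On that event we use $\|\nabla^2H_{A_t}\|\le C$. The mean of $\int|\Pi_t\mu_t|^2dt$ is the second quantity in (\ref{pin}). Also $\|U_t\|_*\le C\sqrt{\mathcal U/N}$. By Cauchy-Schwarz,
\[
\mathcal R_1=\frac1N\int_0^D|\mu_t^T\nabla^2H_{\hat A_t}(M_t)\mu_t|\,dt+\frac1N\sup_t|H_{U_t}(M_t)|
\]
has mean $o(1)$.

By It\^o's formula, the drift of $H_{\hat A_t}(M_t)$ is $\langle v_t,\mu_t\rangle+\frac12\mu_t^T\nabla^2H_{\hat A_t}(M_t)\mu_t$. Fix a stopping time $\tau$, write $\E_\tau$ for the expectation given $\F_\tau$, and set $X_t=\int_\tau^tv_s\,d\hat W_s$. Using (\ref{good}), the number $r$ of the task at time $\tau$ satisfies
\begin{equation}\label{energy}
\big|r-N^{-1}\E_\tau\langle x,X_D\rangle\big|\le C\,\E_\tau\mathcal R_1+o(1).
\end{equation}

We next control the amount of local field that has been revealed. Let
\[
\Theta_i(t)=\int_0^tv_{s,i}^2\,ds,\qquad \hat\Theta_i(t)=\int_0^t(J(M_t)^Ta_s)_i^2\,ds,\qquad s_i(t)^2=(J(M_t)^TV_tJ(M_t))_{ii}.
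\]
By (\ref{JJ}), $\hat\Theta_i(t)+s_i(t)^2=\xi'(q(M_t))+O(1/N)$. By (\ref{contr}),
\[
\sup_t\frac1N\sum_i\Big(\Theta_i(t)^{1/2}-\hat\Theta_i(t)^{1/2}\Big)^2\le\frac C{N^2}\int_0^D\sup_{t\ge s}|a_s[M_t-M_s]|^2ds .
\]
The right side has mean $o(1)$, by Doob's inequality and (\ref{pin}). Since $\hat\Theta_i\le C$, it follows that
\[
\mathcal R_2=\sup_t\frac1N\sum_i\big|\Theta_i(t)+s_i(t)^2-\xi'(q(M_t))\big|
\]
has mean $o(1)$. Put $\theta_i(t)=\Theta_i(t)-\Theta_i(\tau)$, $s_i=s_i(\tau)$ and $q_0=q(M_\tau)$. For $\tau\le t\le D$ we obtain
\begin{equation}\label{clock}
\theta_i(t)\le s_i^2+\xi'(q(M_t))-\xi'(q_0)+\epsilon_i(t),\qquad \epsilon_i(t)\ge0,\quad \frac1N\sum_i\epsilon_i(t)\le2\mathcal R_2 .
\end{equation}

We can now build a chain, conditionally on $\F_\tau$. For $t>D$ set $M_t=x$ and $v_{t,i}=1$, and continue $\hat W$ independently. Pick a site $i$ uniformly at random. For $0\le l\le k$, let $\tau_l$ be the first time from $\tau$ on at which $\theta_i=s_i^2+l\delta$. Take
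\[
m_0=M_{\tau,i},\quad s=s_i,\quad z_0=X_{\tau_0,i},\quad m_k=x_i,\qquad m_l=M_{\tau_l,i},\quad z_l=\frac{X_{\tau_{l+1},i}-X_{\tau_l,i}}{\sqrt\delta}\quad(1\le l<k).
\]
If $\delta=0$, use independent Gaussians for $z_1,\dots,z_{k-1}$. Between these stopping times $X_{\cdot,i}$ has a prescribed quadratic variation, so its increments are conditionally Gaussian. With $\G_l$ generated by $i$ and $\F_{\tau_l}$ for $1\le l<k$, this is a chain from $\omega$. We check the three entries of (\ref{defect}).

The first is $o(1)$, because $\nu_x\to\nu$ on $\mathcal E$.

For the second, $e_k$ differs from $\E_\tau[x_iX_{\tau_k,i}]$ by at most $\sqrt\delta\le\sqrt{\xi'(1)/k}$, since only the increment from $\tau_0$ to $\tau_1$ was left out. As $x$ is $\F_D$-measurable, we may replace $\tau_k$ by $\tau_k\wedge D$. By (\ref{clock}) at $t=D$,
\[
\E_\tau(X_{D,i}-X_{\tau_k\wedge D,i})^2=\E_\tau(\theta_i(D)-s_i^2-k\delta)_+\le2\E_\tau\mathcal R_2+o(1).
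\]
Together with (\ref{energy}), this bounds the second entry.

For the third, fix $\eta'>0$. If $l\delta\le\eta'$ the entry is at most $\eta'$, since $q_l\ge q_0$. Otherwise let $\sigma_l$ be the first time after $\tau$ at which $\xi'(q(M_t))=\xi'(q_0)+l\delta-\eta'$. For large $N$ we have $\sigma_l\le D$, because $\xi'(q(x))=\xi'(q_0)+k\delta+o(1)$. By (\ref{clock}), $\tau_l\ge\sigma_l$ except with conditional probability $2\E_\tau\mathcal R_2/\eta'$. Hence
\[
q_l\ge\E_\tau M_{\tau_l\wedge\sigma_l,i}^2\ge q(M_{\sigma_l})-2\E_\tau\mathcal R_2/\eta' ,
\]
where $q(M_{\sigma_l})$ is determined by $\F_\tau$. The third entry is thus at most $\eta'+C\E_\tau\mathcal R_2/\eta'$.

By Doob's inequality, $\sup_t\E[\mathcal R_1+\mathcal R_2|\F_t]\to0$ in probability. Since $\eta'$ is arbitrary, the lemma follows. $\square$

The data $(0,0,I)$ have $\omega=\omega_0:=\delta_{(0,0)}$. Apply Lemma \ref{run} at $\tau=0$, where $M_0$ is deterministic and $|M_0|^2=o(N)$. By continuity of $d$,
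\begin{equation}\label{reach}
d(\omega_0,e,\nu)=0\quad\text{for every $k$ and every reachable type }(e,\nu).
\end{equation}

\emph{Proof of Theorem \ref{main}.} Suppose the statement about continuous paths fails for some $\eps$. Then there are algorithms with $o(N^2)$ probes and events $\mathcal E$ of probability $e^{-o(N)}$ on which the required path does not exist. We may assume that on $\mathcal E$ the two types converge to $T=(e,\nu)$ and $T'=(e',\nu')$, with $q(\nu)=q(\nu')$. Choose $k$ and then $\eta$ so that $k^{-1/2}+k\sqrt\eta$ is a sufficiently small multiple of $\eps$. Take $\QQ$ from Lemma \ref{run}.

Consider the following five families of data and targets, in this order:
\begin{enumerate}
\item $(M_t,A_t,V_t;T)$, with $t$ decreasing from $D$ to $0$;
\item $(\lambda M_0,0,I;T)$, with $\lambda$ decreasing from $1$ to $0$;
\item $(0,0,I;(1-\lambda)T+\lambda T')$, with $\lambda$ increasing from $0$ to $1$;
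\item[4, 5.] the analogues of 2 and 1 for $x'$, traversed in the opposite direction.
\end{enumerate}
Sample each family whenever it has moved by $N^{-a_0}$. In families 2, 3 and 4 the samples are deterministic and polynomially many. In family 1 they are taken at stopping times, and their number is polynomial with $\QQ$-probability tending to one. Indeed, the squared increments of the martingales $M$ and $\hat A$ have total mean at most $N$ and $D$, while $U$ and $V$ have total variation at most $\sqrt{D\,\mathcal U}$ and $D$. The same holds in family 5.

With $\QQ$-probability tending to one, all sampled data are admissible and their tasks have $d\le\eta$. For families 1 and 5 this is (\ref{good}) and Lemma \ref{run}. For families 2 and 4 it is (\ref{reach}) and the continuity of $d$. In family 3 the number $\delta$ does not depend on $\lambda$, because $q(\nu)=q(\nu')$. So a random choice between chains of zero defect for $T$ and for $T'$ has zero defect for the intermediate target.

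Now return to $\PP$. Define $M_t$ as the ratio of conditional expectations given by Bayes' formula, and as zero where the denominator vanishes. The data at a sampling time $\tau$ are $\F_\tau$-measurable, and given $\F_\tau$ the law of $G$ is $\mathcal N(A_\tau,V_\tau)$. Consider the event that, among the first polynomially many samples, some sample is admissible with $d\le\eta$ but violates the conclusion of Lemma \ref{complete}. By a union bound it has $\PP$-probability at most $e^{-cN/2}$. The relative entropy of $\QQ$ is $o(N)$, so its $\QQ$-probability tends to zero. The same is true of the failure of (\ref{holder}).

Thus, with $\QQ$-probability tending to one, the values of $\Gamma$ at consecutive samples are within distance one, and each has a type within $C(k^{-1/2}+k\sqrt\eta)$ of its target. The first data point is $M_D=x$, and Lemma \ref{complete} puts its completion within $C\sqrt{\eta N}$ of $x$. Similarly the last completion is within $C\sqrt{\eta N}$ of $x'$. Join $x$, all the completions and $x'$ by straight segments. Parametrize this polygon so that everything except family 3 occupies very short intervals of $\lambda$. We obtain the required path, which contradicts $\QQ(\mathcal E)=1$.

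Finally let $x,x'$ be spin configurations, and apply the result with a smaller $\eps'$. Each point of the path is then within $\sqrt{\eps'N}$ of its vector of signs. Sample the path finely, take signs, and pass from each configuration to the next by flipping the differing spins one at a time. This changes the types by at most $C\sqrt{\eps'}$. $\square$

\emph{Proof of Corollary \ref{zero}.} Cut the compact set of types into finitely many cells of small diameter, and sort the outputs by cell. Apply Theorem \ref{main} to every pair of runs. After reducing $\alpha$, a union bound over the pairs gives the claim. $\square$

We turn to the SK model at positive temperature, where we must also change the self-overlap. Here $\xi'(q)=q$, and this linearity allows the constraints in (\ref{defect}) to be saturated.

\begin{lemma}\label{tight}
In the SK model, every reachable type $(e,\nu)$ has a chain from $\omega_0$ with zero defect and with $q_l=l\delta$ for all $l$, where $\delta=q(\nu)/k$. For such a chain and every $\zeta$,
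\[
f_\zeta(e_l,\nu_l)\le f_\zeta(e_{l+1},\nu_{l+1})+\beta\delta^2/2 .
\]
\end{lemma}

\emph{Proof.} By (\ref{reach}), the laws of chains with zero defect form a nonempty compact set. Choose one that minimizes $\sum_lq_l$. We have $q_0=0$, $q_k=k\delta$ and $q_l\ge l\delta$. Suppose that $q_l>l\delta$ for $i<l<j$, with equality at $i$ and $j$, and $j\ge i+2$. Since $z_0=0$, put $i'=\max(i,1)$ and $Z=z_{i'}+\dots+z_{j-1}$.

Resample these summands from their Gaussian law given $Z$, using independent randomness. For $i<l<j$, let $m'_l$ be the conditional mean of $m_j$ given $\G_i$ and the new summands of index less than $l$. Keep all the other variables. This is a chain with the same $e_k$ and $\nu_k$. Expand $\E[m_j|\G_i,Z]$ in Hermite polynomials of $Z$, and let $h_d^2$ be the mean square of the term of degree $d$. Then
\[
q'_l-q_i=\sum_{d\ge1}h_d^2\Big(\frac{l-i'}{j-i'}\Big)^d\le\frac{l-i'}{j-i'}(q_j-q_i)\le(l-i)\delta .
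\]
So $q'_l\le l\delta<q_l$. Using the new chain with a small probability keeps the defect zero and lowers $\sum_lq_l$, a contradiction.

The inequality is one step of the control representation of the Parisi equation \cite{AC}. By continuity we may take $\zeta$ to be a step function. Put $t_l=l\delta$. Let $B$ be a Brownian motion on $[t_l,t_{l+1}]$, independent of $\G_l$, with total increment $-\sqrt\delta z_l$. For $l=0$ take it independent of the chain. In both cases $\E[m_{l+1}(B_{t_{l+1}}-B_{t_l})]=e_l-e_{l+1}$.

Start $Y$ at a bounded function of $m_l$, and let $dY=\beta^2\zeta m_l\,dt+\beta\,dB$. Write $I_l=\int_{t_l}^{t_{l+1}}\zeta\,dt$. It\^o's formula and $m_l\partial_y\Phi-(\partial_y\Phi)^2/2\le m_l^2/2$ give
\[
\E\Phi_\zeta(t_{l+1},Y_{t_{l+1}})\le\E\Phi_\zeta(t_l,Y_{t_l})+\tfrac12\beta^2q_lI_l .
\]
On the other hand,
\[
\E[m_{l+1}Y_{t_{l+1}}]=\E[m_lY_{t_l}]+\beta^2q_lI_l-\beta(e_{l+1}-e_l).
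\]
Subtracting, and optimizing over $Y_{t_l}$, we find
\[
\E\Lambda_\zeta(t_{l+1},m_{l+1})\le\E\Lambda_\zeta(t_l,m_l)-\tfrac12\beta^2q_lI_l+\beta(e_{l+1}-e_l).
\]
Now $\Lambda_\zeta(t,\cdot)$ is even and $q_l\ge t-\delta$ on $[t_l,t_{l+1}]$. Inserting this in (\ref{fz}) proves the claim. $\square$

\emph{Proof of Theorem \ref{SK}(b).} The functions $f_\zeta$ are equicontinuous in the type. Indeed, $\Lambda_\zeta(t,\cdot)$ is continuous on $[-1,1]$ \cite{CPS}, $|\partial_t\Phi_\zeta|\le\beta^2$, and $\zeta\mapsto\Phi_\zeta$ is continuous from a compact subset of $L^1$ to the supremum norm.

If the statement fails, it fails on events of probability $e^{-o(N)}$ on which $T(x)$ converges to a reachable type $T$. Take $k$ large. Approximate the chain of Lemma \ref{tight} by a strategy, and run it from the data $(0,0,I)$. By Lemma \ref{complete}, except with exponentially small probability, the points $m^l$ have types as close as we wish to $(e_l,\nu_l)$. Consecutive points are within $C\sqrt{N/k}$ of each other. So the polygon $m^k,m^{k-1},\dots,m^0=0$ is $\eps/2$-descending for all the $f_\zeta$ when $k$ is large.

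The point $m^k$ is found with $kN$ probes. Its type is within $Ck^{-1/2}$ of $T$, and its self-overlap can be made as close as we wish to that of $T$. Theorem \ref{main} therefore joins $x$ to $m^k$ by a path on which every $f_\zeta$ varies by at most $\eps/2$, again except with exponentially small probability. This contradicts the size of the failure events. $\square$

The general mixed model shows what the two families have in common and where they differ.

\emph{Proof of Theorems \ref{th} and \ref{SK}(a).} Let $(e,\delta_1)$ be reachable. Use (\ref{reach}) and Lemma \ref{complete}, and take the signs of $m^k$. For every $\eps'>0$ and all large $N$, this gives an algorithm with $O(N)$ probes that finds a spin configuration $\sigma'$ with $|H(\sigma')/N-e|\le\eps'$, except with exponentially small probability. In particular $e\ge e_{\rm th}$. If the lower bound in Theorem \ref{th} failed, there would be a reachable $(e,\delta_1)$ with $e\le e_{\rm th}-\eps$, so that bound holds.

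By the definition of $e_{\rm th}$, some reachable $(e,\delta_1)$ has $e\le e_{\rm th}+\eps/2$. Take the corresponding $\sigma'$, with $\eps'=\eps/2$. If $H(\sigma)\le H(\sigma')$ there is nothing to prove. Otherwise Theorem \ref{main}, with $\eps/2$, gives the descending sequence from $\sigma$ to $\sigma'$.

For the SK model we use two known results. First, Montanari's algorithm reaches any energy above the ground state with high probability, provided the Parisi distribution function is strictly increasing up to the top of its support at all low temperatures (Theorem 2 of \cite{Montanari}). It uses a bounded number of matrix-vector products and a rounding step, hence $O(N)$ probes. Second, Lopatto proved this hypothesis for all $\beta>1$ (Theorem 1.1 of \cite{Lopatto}; see also \cite{Chen}). So $e_{\rm th}$ is the ground-state energy, and Theorem \ref{SK}(a) follows. $\square$

In both families, then, an accessible configuration above $e_{\rm th}$ is never protected by an extensive barrier. What distinguishes the SK model is that its threshold is the ground state.

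We finally discuss the limits of these results. The order $N^2$ cannot be improved in the SK model. With $N^2$ probes one knows all the couplings. One can then output a gapped state $\sigma$, in which every single flip raises the energy by at least a constant $c$; such states exist with high probability \cite{MSS}. As in \cite{Sellke}, flipping any $\rho N$ spins raises the energy by at least $N[c\rho-C\rho^{3/2}\sqrt{\log(1/\rho)}]$, which is extensive for small $\rho$. The pair $\sigma,-\sigma$ therefore violates the conclusion of Theorem \ref{main}.

Our theorems do not count the inaccessible TAP solutions, and they do not detect barriers of height $o(N)$. They also do not show that the dynamics follows the descending path, which may be very long and almost flat. They do show that, within $o(N)$ sweeps from a start independent of the couplings, the SK dynamics does not enter a state cut off from the ground-state energy by an extensive barrier. Whether it actually reaches the equilibrium energy on these time scales is not settled here.

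\end{document}
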